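# A short convergence proof for the modified relaxation CQ algorithm for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Split Feasibility Problem (SFP) asks for a point of a closed convex set whose image under a bounded linear operator lies in a second closed convex set. Gibali, Liu and Tang proved that the modified relaxation CQ algorithm with Armijo-line search converges weakly to a solution in real Hilbert spaces. Their hypotheses are that a solution exists and that both sets are level sets of convex functions whose subdifferentials are nonempty and bounded on bounded sets. We give a short, self-contained proof of this theorem with the same hypotheses and parameters. The algorithm projects onto half-spaces, and this lets us replace the usual extragradient computation by a comparison of the values of one affine function. No cross term has to be estimated.

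**Keywords** Split feasibility problem · Armijo-line search · Half-space projection · Fejér monotonicity

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. The Split Feasibility Problem (SFP) is to

$$\text{find } x^*\in C \text{ with } Ax^*\in Q. \tag{1.1}$$

It goes back to Censor and Elfving [1], and its applications include the planning of radiation therapy [2]. Byrne [3] proposed to solve it by the CQ algorithm

$$x^{k+1}=P_C\big(x^k-\gamma A^*(I-P_Q)Ax^k\big). \tag{1.2}$$

To run (1.2) one needs the projections onto $C$ and $Q$, and a bound on $\|A\|$ from which to choose $\gamma$. Using an idea of Fukushima [4], Yang [5] removed the first requirement by replacing the two sets with half-spaces $C_k$ and $Q_k$. Xu [6] treated this relaxed method in Hilbert spaces. Qu and Xiu [7] removed the second requirement as well. Their modified relaxation CQ algorithm combines Korpelevich's extragradient step [8] with a line search of the kind used by Khobotov [9]. They proved its convergence in Euclidean spaces, and Gibali, Liu and Tang [10, Theorem 3.1] proved its weak convergence in Hilbert spaces. For later work on related CQ methods, see Cegielski et al. [11] and Shehu and Gibali [12].

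This note simplifies the proof of the theorem in [10]. The main work there is Korpelevich's computation, which shows that the distance to each solution does not increase. In the shortest form known to us, that computation adds two projection inequalities, converts two inner products into squared distances, and absorbs a remaining cross term by Young's inequality. See Nemirovski [13] and Mishchenko et al. [14, proof of Theorem 2]. The computation treats $C_k$ as an arbitrary convex set.

We use instead that $C_k$ is a half-space or the whole space. Let $\bar x^k$ be the intermediate point of an iteration, let $z$ be a solution, and consider the affine function

$$w\mapsto\|w-z\|^2-\|w-\bar x^k\|^2 .$$

The gradient step leading to $x^{k+1}$ does not increase this function. If $\bar x^k$ lies on the boundary of $C_k$, neither does the projection that follows. Progress towards $\bar x^k$, which the line search guarantees, is then progress towards $z$. The remaining case is immediate from nonexpansiveness.

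Several ingredients are known. The resulting descent inequality is that of [10, (3.10)]. A half-space whose boundary passes through the intermediate point also underlies the subgradient extragradient method of Censor, Gibali and Reich [15]. The passage to the limit combines the subgradient argument of [4,5] with Opial's lemma [16]. Our contribution is the derivation of the descent inequality, which we have not seen elsewhere, and a shorter route from it to the theorem.

Section 2 contains the assumptions and two textbook lemmas, with proofs. Section 3 presents the algorithm and proves the theorem. Section 4 treats the consistent LASSO problem, and Sect. 5 concludes.

## 2 Preliminaries

Below, $H$ is a real Hilbert space, $I$ is the identity, and $A^*$ is the adjoint of $A$. The solution set of (1.1) is $\Omega$, and $\omega_w(x^k)$ is the set of weak limits of subsequences of $\{x^k\}$.

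The nearest-point projection $P_K$ onto a nonempty, closed and convex set $K\subseteq H$ satisfies (see, e.g., [17])

$$\langle u-P_Ku,\;P_Ku-z\rangle\ge0\qquad(u\in H,\ z\in K). \tag{2.1}$$

**Lemma 2.1** *Let $K\subseteq H$ be nonempty, closed and convex. Then*

(i) *$\langle u-P_Ku,\,u-z\rangle\ge\|u-P_Ku\|^2$ for all $u\in H$ and $z\in K$;*

(ii) *$P_K$ and $I-P_K$ are nonexpansive, that is, $1$-Lipschitz.*

*Proof* For (i), add $\|u-P_Ku\|^2$ to both sides of (2.1). For (ii), put $a=P_Ku-P_Kv$ and $b=(I-P_K)u-(I-P_K)v$. Two applications of (2.1) give $\langle a,b\rangle\ge0$, so $\|a\|^2+\|b\|^2\le\|a+b\|^2=\|u-v\|^2$. $\square$

For $z,y\in H$, the function

$$\varphi_{z,y}(w):=\|w-z\|^2-\|w-y\|^2=2\langle w,\,y-z\rangle+\|z\|^2-\|y\|^2 \tag{2.2}$$

is affine and weakly continuous. It gives the standard proof of Opial's lemma.

**Lemma 2.2** ([16]) *Let $D\subseteq H$ be nonempty. Suppose that $\|x^k-z\|$ converges for every $z\in D$ and that $\omega_w(x^k)\subseteq D$. Then $\{x^k\}$ has a weak limit in $D$.*

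*Proof* The sequence is bounded, so it suffices to show that any two points $z,y\in\omega_w(x^k)$ coincide. Both lie in $D$, so $\varphi_{z,y}(x^k)$ converges. Passing to the two subsequences gives $\varphi_{z,y}(z)=\varphi_{z,y}(y)$, that is, $-\|z-y\|^2=\|z-y\|^2$. $\square$

We work under the assumptions of [10].

**(A1)** We have $C=\{x\in H_1\mid c(x)\le0\}$ and $Q=\{y\in H_2\mid q(y)\le0\}$, where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and everywhere subdifferentiable. The subdifferentials $\partial c$ and $\partial q$ are bounded on bounded sets.

**(A2)** An element of $\partial c(x)$ and an element of $\partial q(y)$ can be computed for each $x\in H_1$ and $y\in H_2$.

Given $x^k\in H_1$, choose any $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(Ax^k)$, and put

$$C_k=\{x\in H_1\mid c(x^k)+\langle\xi^k,x-x^k\rangle\le0\}, \tag{2.3}$$

$$Q_k=\{y\in H_2\mid q(Ax^k)+\langle\eta^k,y-Ax^k\rangle\le0\}. \tag{2.4}$$

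*Remark 2.1* (1) The subgradient inequality gives $C\subseteq C_k$ and $Q\subseteq Q_k$. So each of $C_k$ and $Q_k$ is a closed half-space or the whole space. If $w\notin C_k$, then $P_{C_k}w=w-\lambda\xi^k$ with $\lambda>0$, and this point satisfies the inequality in (2.3) with equality.

(2) The functions $c$ and $q\circ A$ are weakly lower semicontinuous, because the subgradient inequality represents each of them as a supremum of continuous affine functions.

## 3 Convergence of the modified relaxation CQ algorithm

We state the algorithm of [7,10] in terms of the operators

$$F_k=A^*(I-P_{Q_k})A. \tag{3.1}$$

### 3.1 The modified relaxation CQ algorithm with Armijo-line search

Fix $\gamma>0$, $l\in(0,1)$, $\mu\in(0,1)$ and $x^0\in H_1$. For $k\ge0$, set

$$\bar x^k=P_{C_k}\big(x^k-\alpha_kF_k(x^k)\big), \tag{3.2}$$

where $\alpha_k$ is the first of the numbers $\gamma,\gamma l,\gamma l^2,\dots$ for which the resulting point $\bar x^k$ satisfies

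$$\alpha_k\|F_k(x^k)-F_k(\bar x^k)\|\le\mu\|x^k-\bar x^k\|. \tag{3.3}$$

Then set

$$x^{k+1}=P_{C_k}\big(x^k-\alpha_kF_k(\bar x^k)\big). \tag{3.4}$$

**Lemma 3.1** (cf. [7]) *The line search always stops, and there is $\alpha>0$ such that $\alpha_k\ge\alpha$ for all $k$.*

*Proof* Choose a trial value $\alpha=\gamma l^m$ with $\alpha\|A\|^2\le\mu$. By Lemma 2.1(ii), every $F_k$ is $\|A\|^2$-Lipschitz. Hence $\alpha$ passes the test (3.3) for every $k$. $\square$

**Theorem 3.1** ([10]) *Let (A1) and (A2) hold, and let $\Omega\neq\emptyset$. Then every sequence $\{x^k\}$ produced by (3.2)–(3.4) converges weakly to a point of $\Omega$.*

*Proof* Fix $z\in\Omega$ and $k\ge0$, so that $z\in C_k$ and $Az\in Q_k$. Write $P=P_{C_k}$, $\varphi=\varphi_{z,\bar x^k}$ and

$$v=x^k-\alpha_kF_k(x^k),\qquad u=x^k-\alpha_kF_k(\bar x^k),\qquad r^k=(I-P_{Q_k})A\bar x^k .$$

Thus $\bar x^k=Pv$ and $x^{k+1}=Pu$, and (3.3) says that $\|u-v\|\le\mu\|x^k-\bar x^k\|$.

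Since $x^k-u=\alpha_kA^*r^k$, formula (2.2) and Lemmas 2.1(i) and 3.1 give

$$\varphi(x^k)-\varphi(u)=2\alpha_k\langle r^k,\,A\bar x^k-Az\rangle\ge2\alpha\|r^k\|^2. \tag{3.5}$$

We claim that

$$\|Pu-z\|^2\le\varphi(u)+\|u-v\|^2. \tag{3.6}$$

If $v\in C_k$, then $\bar x^k=v$ and the right-hand side is $\|u-z\|^2$, so (3.6) holds because $P$ is nonexpansive and fixes $z$. If $v\notin C_k$, then $\bar x^k$ lies on the boundary of $C_k$, so $\langle\xi^k,\bar x^k-z\rangle\ge0$. As $u-Pu$ is a nonnegative multiple of $\xi^k$, formula (2.2) gives $\varphi(Pu)\le\varphi(u)$. Adding $\|Pu-\bar x^k\|^2=\|Pu-Pv\|^2\le\|u-v\|^2$ yields (3.6).

Now $\varphi(x^k)=\|x^k-z\|^2-\|x^k-\bar x^k\|^2$, so (3.6), (3.5) and (3.3) give

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-(1-\mu^2)\|x^k-\bar x^k\|^2-2\alpha\|r^k\|^2. \tag{3.7}$$

Therefore $\|x^k-z\|$ converges for every $z\in\Omega$, and both $x^k-\bar x^k$ and $r^k$ tend to $0$ in norm. In particular $\{x^k\}$ is bounded, and by (A1) so are $\{\xi^k\}$ and $\{\eta^k\}$.

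By (2.3) and (2.4), the relations $\bar x^k\in C_k$ and $A\bar x^k-r^k\in Q_k$ read

$$c(x^k)\le\langle\xi^k,\,x^k-\bar x^k\rangle,\qquad q(Ax^k)\le\langle\eta^k,\,A(x^k-\bar x^k)+r^k\rangle. \tag{3.8}$$

Both right-hand sides tend to $0$. By Remark 2.1(2), every $\hat x\in\omega_w(x^k)$ satisfies $c(\hat x)\le0$ and $q(A\hat x)\le0$, and so lies in $\Omega$. Lemma 2.2 with $D=\Omega$ completes the proof. $\square$

*Remark 3.1* (1) The two-case check of (3.6) replaces the expansion [10, (3.6)] and the cross-term estimate [10, (3.8)–(3.9)]. The term

$$\langle F_k(x^k)-F_k(\bar x^k),\,x^{k+1}-\bar x^k\rangle,$$

which the arguments of [10,13,14] must bound and absorb, does not arise. Those computations apply to any closed convex set. Ours needs $C_k$ to be a half-space or the whole space, as it always is in this algorithm.

(2) In (3.8) we test $C_k$ and $Q_k$ at the two points that (3.7) already controls. This removes two further steps of the earlier proof, namely $x^{k+1}-x^k\to0$ [10, (3.13)–(3.14)] and $(I-P_{Q_k})Ax^k\to0$ [10, (3.18)].

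(3) The bound $\mu l/\|A\|^2<\alpha_k\le\gamma$ quoted in [10, Lemma 3.1] presupposes $A\ne0$ and $\gamma>\mu l/\|A\|^2$. Lemma 3.1 above covers every $\gamma>0$ and every bounded linear $A$.

(4) The proof uses only that $Q_k$ is closed and convex, contains $Q$, and is contained in the set on the right of (2.4). Theorem 3.1 therefore holds for every such choice, including $Q_k=Q$.

## 4 Application to the LASSO problem

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $t>0$, the LASSO problem [18] is

$$\min\Big\{\tfrac12\|Ax-b\|_2^2\ \Big|\ x\in\mathbb R^n,\ \|x\|_1\le t\Big\}. \tag{4.1}$$

As in [10], take $c(x)=\|x\|_1-t$ and $Q_k=Q=\{b\}$, so that $F_k(x)=A^T(Ax-b)$.

**Corollary 4.1** *Suppose that $Ax=b$ has a solution with $\|x\|_1\le t$. With the choices above, every sequence produced by (3.2)–(3.4) converges to a solution of (4.1).*

*Proof* Put $q(y)=\|y-b\|_2$. The subgradients of $c$ and $q$ are explicit and have norms at most $\sqrt n$ and $1$, respectively, so (A1) and (A2) hold. By hypothesis, $\Omega$ is nonempty and is the solution set of (4.1). Theorem 3.1 and Remark 3.1(4) give weak convergence, which in $\mathbb R^n$ is convergence in norm. $\square$

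Numerical experiments for this problem can be found in [10, Sect. 4.1].

## 5 Conclusions

We have reproved the weak convergence theorem of Gibali, Liu and Tang for a consistent SFP under their assumptions (A1) and (A2). The descent inequality follows from nonexpansiveness and the values of the affine function (2.2). Feasibility of the weak cluster points is then read off from the definitions of $C_k$ and $Q_k$, and the same affine identity shows that there is only one such point.
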